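# The Price of Remembering Whistleblower Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who acts on confidential reports can expose a whistleblower through its choice of audits. Richter and Kusner recently limited this leakage with $(0,\delta)$-differential privacy, in a model where an audit erases every report about its target. We ask what that erasure is worth. We keep each report on file until its target has been audited $m$ times, and we let reports be filed in response to past audits. For $C$ targets, horizon $T\ge m$ and per-audit failure probability $\beta$, with $\delta$ and $\beta$ below absolute constants, we show that the best possible shortfall of the audited target's count from the largest count is

$$\Theta\!\left(\frac{L+\ln m\,\sqrt{\min\{L,\ln m\}}}{\delta}\right),\qquad L=\ln\min\{T,\,C/\beta\}.$$

Thus any fixed retention period allows auditing to continue forever at fixed privacy and accuracy, provided $\beta>0$. If failures are forbidden, reports can be kept for $\exp(\ln^{2/3}T)$ audits at only a constant-factor cost. The lower bounds hold for all mechanisms.

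## 1 Introduction

An organization cannot see the reports filed against it, but it can see who gets audited. Richter and Kusner [RK26] therefore require the audit transcript to give each report plausible deniability. Their auditor tries to select the target with the most pending reports, and it clears a target's file after each audit. Their mechanism runs private continual counters, whose errors have standard deviation between order $\delta^{-1}\sqrt{\ln T}$ and order $\delta^{-1}\ln T$.

Clearing the file is a policy choice. An inspection can miss the problem, so a regulator may want a complaint to keep counting through several audits. But a report that stays on file longer has more chances to affect the transcript. How does the cost of deniability depend on the number of audits that a report survives?

We answer this question up to absolute constants. Since audits are public, we allow whistleblowers and organizations to watch them before deciding what to file.

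**Our contributions:**

- **Formalization (Sections 2–3).** We introduce a retention period $m$. The model of [RK26] is $m=1$, and an auditor that never forgets is $m=T$.
- **Negative result for generic restarting (Section 4).** Restarting an arbitrary private counter after each audit can destroy privacy, even on fixed streams.
- **Horizon-free mechanisms (Section 5).** We give two mechanisms, neither of which needs to know $T$.
- **Lower bounds (Section 6).** Three separate arguments show that high confidence, many targets and long retention each have an unavoidable cost.
- **Optimal utility (Section 7, Theorem 7).** The bounds match simultaneously in $C$, $T$, $m$, $\delta$ and $\beta$.

## 2 An Auditing Framework with Retention

There are $C\ge2$ targets and $T\ge2$ steps. At step $t$ the auditor receives a report vector $\mathbf r_t\in\mathbb N_0^C$ and then audits one target $a_t\in[C]$. A *mechanism* is any randomized online rule for doing so. It may keep arbitrary secret state. We fix an integer $1\le m\le T$.

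**Condition 1 (Retention).** A report stops counting once its target has been audited $m$ times since it was filed.

**Definition 1 (Active counts and deficit).** A report about $c$ filed at step $s$ is *active* at step $t\ge s$ if $c$ appears fewer than $m$ times among $a_s,\dots,a_{t-1}$. Let $n_{t,c}$ be the number of active reports about $c$ at step $t$. The *deficit* is
$$d_t=\max_c n_{t,c}-n_{t,a_t}.$$

The deficit is the measure used in the dynamic experiment of [RK26]. It also controls their mis-selection error: if $d_t\le D$, then any target that leads by more than $D$ is selected.

## 3 A Threat Model

**The adversary.** We use the adaptive continual-release model of Jain et al. [JRSS23]. A *reporter* chooses each $\mathbf r_t$ from its own coins and $a_1,\dots,a_{t-1}$. An *adversary* is a reporter that may, at one step of its choice, issue a *challenge*. This is a pair of report vectors with $\|\mathbf r^0-\mathbf r^1\|_1\le1$, of which the mechanism receives $\mathbf r^0$ in world 0 and $\mathbf r^1$ in world 1. The adversary's *view* consists of its coins and the transcript.

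**Definition 2 (Deniability).** A mechanism is *$\delta$-deniable* if, for every adversary, the views in the two worlds are within total variation distance $\delta$.

This implies the fixed-stream $(0,\delta)$-privacy of [RK26]. By a hybrid argument it also gives *group privacy*: a challenge with $\|\mathbf r^0-\mathbf r^1\|_1\le k$ yields distance at most $k\delta$.

**Utility.** We ask that each audit be nearly the best one available.

**Definition 3 (Accuracy).** A mechanism is *$(D,\beta)$-accurate* if $\Pr[d_t>D]\le\beta$ for every reporter and every $t\le T$. A step with $d_t>D$ is a *mistake*. We write $D^*$ for the least integer $D$ such that a $\delta$-deniable, $(D,\beta)$-accurate mechanism exists.

We allow $\beta=0$, with $1/0=\infty$.

## 4 Counter-and-Restart as a Natural Baseline

For $m=1$, the generic reduction in [RK26, Section 5] gives each target a private counter, audits the largest noisy count with uniform tie-breaking, and restarts the audited target's counter. It is stated for every $(0,\delta)$-private counter. It does not hold in that generality.

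**Proposition 1.** For every $\delta\in(0,1)$ there is a $(0,\delta)$-private counter for which counter-and-restart has transcripts at distance at least $1-2/C-o(1)$ on two adjacent fixed streams, as $T\to\infty$.

*Proof.* With probability $\delta$, a new counter is *exposed* and always outputs $2s-1$, where $s$ is its true count. Otherwise it always outputs $0$. This counter is $(0,\delta)$-private.

On the empty stream, an unexposed counter is selected and restarted whenever one exists. Almost surely all counters are eventually exposed, and from then on at most one is unexposed. By symmetry, counter 1 is exposed at step $T$ with probability at least $1-1/C-o(1)$. In that case a single report about target 1 at step $T$ forces $a_T=1$. Without the report, $\Pr[a_T=1]=1/C$. ∎

The selection rule biases which counters survive. The Gaussian Toeplitz instantiation in [RK26] is unaffected, because the noise that hides a report has not yet been used when the report arrives. Our mechanisms keep this property.

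## 5 Private Auditing with Retention

### 5.1 A Counter Clocked by Audits

*Run $j$* of a target consists of the reports it receives after its $(j-1)$-st audit, up to and including the step of its $j$-th audit. While run $j$ is open, the active reports are those in runs $\max\{1,j-m+1\},\dots,j$. We protect the open run by randomizing the selection, and the closed runs by adding noise.

Let
$$h=\lceil\log_2m\rceil,\qquad b=\pi\sqrt h/\delta,\qquad \eta=\delta/4,\qquad \gamma_t=\frac1{t(t+1)}.$$
A *block* is a set of run indices $\{(q-1)2^i+1,\dots,q2^i\}$ with $q\ge1$ and $0\le i<h$. For $m=1$ there are no blocks.

**Algorithm 1.** At each step $t$, after receiving $\mathbf r_t$:

1. **Score.** Let $y_c$ be the exact size of the open run of $c$, plus the stored values of the maximal blocks contained in its set of active closed runs.
2. **Select.** Audit $c$ with probability $p_c=\gamma_t\,\big(e^{\eta(y_c-\theta)}-1\big)_+$, where $\theta$ is the unique number making these sum to one.
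3. **Close.** For each block of $a_t$ that ends with the run just closed, store its number of reports plus independent noise with density $b^{-1}\cos^2(\pi z/2b)$ on $[-b,b]$.

**Theorem 2.** For $\delta\in(0,1)$, Algorithm 1 is $\delta$-deniable at every horizon. For every $t$ and $\beta\in[0,1]$, conditionally on any past, with probability at least $1-\beta$,
$$d_t\le\frac4\delta\ln\min\Big\{(t+1)^2,\frac C\beta\Big\}+\frac{4\pi h^{3/2}}{\delta}.$$

*Proof sketch.* While the extra report is in an open run, each step leaks at most $\eta$ times the sum of $\gamma_t$ and the probability of closing that run. Each of these totals at most one in expectation. Afterwards the report affects only $h$ stored values. See Appendix A.

### 5.2 A Counter Clocked by Time

For very long retention, Gaussian noise does better. We index it by time so that selection cannot bias it. Occasional random audits bound the expected lifetime of a report.

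Let $\beta>0$, and let $H$ be the least power of two with $H\ge2mC/\beta$. Put $G=1+\log_2H$ and $n_{0,c}=0$.

**Algorithm 2.** At each step $t$, after receiving $\mathbf r_t$:

1. **Store.** For each $c$ and each dyadic time interval $(s,t]$ of length at most $H$, store $n_{t,c}-n_{s,c}\mathbb 1[H\nmid s]$ plus independent $\mathcal N(0,G/\delta^2)$ noise.
2. **Score.** Let $s_0$ be the largest multiple of $H$ below $t$. Let $y_c$ be the sum of the stored values of the maximal dyadic intervals in $(s_0,t]$.
3. **Select.** With probability $\beta/2$ audit a uniformly random target. Otherwise audit a maximizer of $y_c$.

**Proposition 3.** Algorithm 2 is $\delta$-deniable at every horizon. It is $(D,\beta)$-accurate with $D=2G\delta^{-1}\sqrt{2\ln(4C/\beta)}$.

The proof is in Appendix B.

## 6 Lower Bounds

In this section and Appendices C–E, fix a $\delta$-deniable, $(D,\beta)$-accurate mechanism with integer $D$, $0<\delta\le10^{-2}$ and $\beta\le10^{-4}$. All implied constants are absolute. We move reports in batches of size
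$$k=\lfloor1/(100\delta)\rfloor,\qquad\text{so that}\qquad \tfrac1{200}\le k\delta\le\tfrac1{100}.$$

Compare $D+1$ reports about target 1 with $D+1$ reports about target 2 at the first step. Group privacy gives $2(D+1)\delta\ge1-2\beta$, so
$$D\ge1/(4\delta).\tag{1}$$
For a single audit this is tight for all $C$ and $\beta$: add independent uniform noise from $[0,1/\delta]$ to each count and take the maximum. All the further costs below therefore come from auditing repeatedly.

**Theorem 4 (Cost of confidence).** For every $m$, $D=\Omega(\delta^{-1}\ln\min\{T,1/\beta\})$.

*Proof sketch.* If a target is likely to be passed over for a while, one more batch leaves it likely to be passed over for a third as long. The adversary iterates this and starts again whenever it fails. It eventually reaches a history at which privacy or accuracy breaks. See Appendix C.

**Theorem 5 (Cost of many targets).** For every $m$, $D=\Omega(\delta^{-1}\ln\min\{T,C\})$.

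*Proof sketch.* Here mistakes must be frequent, so we attack many targets in parallel. The mechanism may correlate their fates. We handle this with the logarithm of a weighted count of unaudited targets, which increases on average when the time window is halved. See Appendix D.

**Theorem 6 (Cost of retention).** $D=\Omega\big(\delta^{-1}\ln m\,\sqrt{\min\{\ln m,\ln(C/\beta)\}}\big)$.

*Proof sketch.* Nothing expires during the first $m$ steps. We use the audits in this period to track many running sums at once. Some sum is very rarely the only one tracked badly. We then show that privacy forces its error to have a Gaussian-size tail, even at times when the other sums are tracked well. See Appendix E.

## 7 Optimal Utility

### 7.1 Utility Theorem

**Theorem 7.** Let $C,T\ge2$, $1\le m\le T$, $0<\delta\le10^{-2}$ and $0\le\beta\le10^{-4}$. With $L=\ln\min\{T,C/\beta\}$,
$$D^*=\Theta\!\left(\frac{L+\ln m\,\sqrt{\min\{L,\ln m\}}}{\delta}\right).$$

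*Proof.* If $L\ge\ln m$, Theorem 2 gives the upper bound. Otherwise $C/\beta<m\le T$, so $G=O(\ln m)$ and Proposition 3 gives it. For the lower bound, add Theorems 4–6 and use $L\le\ln\min\{T,1/\beta\}+\ln\min\{T,C\}$. ∎

### 7.2 Remarks

**Remark 7.1 (What the reset is worth).** For $T\ge C/\beta$, Theorem 7 reads as follows.

| Retention | Order of $\delta D^*$ |
|---|---|
| $m=1$ | $\ln(C/\beta)$ |
| $1<m\le C/\beta$ | $\ln(C/\beta)+\ln^{3/2}m$ |
| $C/\beta\le m\le T$ | $\ln m\,\sqrt{\ln(C/\beta)}$ |

For fixed $C$ and $\beta>0$, the error scale $\delta^{-1}\ln T$ of a horizon-$T$ counter is thus optimal for an auditor that never forgets. With the reset of [RK26], no dependence on $T$ is needed.

**Remark 7.2 (Free retention).** Retention $m$ costs only a constant factor over an immediate reset exactly when $\ln m=O(L^{2/3})$. For $\beta=0$ we have $D^*=\Theta(\delta^{-1}(\ln T+\ln^{3/2}m))$, whatever the number of targets.

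## 8 Limitations

First, our lower bounds use reports that respond to past audits. The upper bounds also hold on fixed streams, but we do not claim that they are optimal there. Second, the hard streams have no cap on reports per step, and sparse streams may be easier. Third, the constants and the permitted ranges of $\delta$ and $\beta$ are not optimized. We ran no simulations and claim no improvement at short horizons. Finally, the guarantee is per report, and the auditor is trusted.

## 9 Related Work

**Private auditing and repeated selection.** The auditing model, the reset and the deficit are due to Richter and Kusner [RK26]. Our selection rule is a truncated exponential mechanism [MT07]. Charging a record only until it is served is the idea behind the private set cover algorithm of Gupta et al. [GLM+10], developed further in [CL23, GKK+24]. Shifted exponential weights are familiar from online algorithms [BCN14].

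**Continual counting.** Dyadic counters come from [DNPR10, CSS11]. They were applied to sliding windows in [BFM+13] and to selection without resets in [CR22]. Our windows differ in being moved by the mechanism's own outputs. The $\cos^2$ density minimizes Fisher information on an interval and was used for privacy in [FS19].

**Lower bounds for counting.** Bairaktari, Dahl and Larsen [BDL26] proved the tight $\ln^{3/2}T$ bound for expected maximum error. Harrison and Leeman [HL26] settled maximum and mean squared error across privacy regimes. These measures do not constrain a mechanism that may be arbitrarily wrong on a $\beta$ fraction of steps. Lemma 8 borrows their tree test, in the four-ary form of [HL26]. Its new ingredient is a clipped exponential mean over a random set of times, which yields the dependence on $\beta$ and $C$. Our reduction to it uses iterative correction, as in [GRU12], and averaging over inputs, as in [BDKT12].

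**Adaptivity.** Cohen et al. [CLN+24] prove a logarithmic lower bound for one threshold monitor by shrinking a time window. Their bound needs $\delta=O(1/\ln T)$, and they note that threshold $O(1/\delta)$ is always achievable. Henzinger, Safavi and Vadhan [HSV24] show that an adaptive adversary can defeat parallel composition by retrying. Theorem 4 combines these two ideas, and Proposition 1 is a fixed-stream version of the counterexample in [HSV24]. We know of no earlier counterpart to Theorem 5.

## 10 Conclusion

We determined the optimal accuracy of deniable auditing for every retention period, up to constants. If occasional mistakes are tolerated, the long-run cost is governed by how many audits a report survives, and the horizon drops out. A natural next step is an auditor that resolves individual reports according to what each inspection finds.

## References

- [BCN14] N. Buchbinder, S. Chen, J. Naor. Competitive analysis via regularization. SODA 2014.
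- [BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
- [BDL26] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- [BFM+13] J. Bolot, N. Fawaz, S. Muthukrishnan, A. Nikolov, N. Taft. Private decayed predicate sums on streams. ICDT 2013.
- [CL23] E. Cohen, X. Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044.
- [CLN+24] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.
- [CR22] A. R. Cardoso, R. Rogers. Differentially private histograms under continual observation: streaming selection into the unknown. AISTATS 2022.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
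- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [FS19] F. Farokhi, H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. Automatica, 2019.
- [GKK+24] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. arXiv:2405.18534.
- [GLM+10] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.
- [GRU12] A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.
- [HL26] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
- [HSV24] M. Henzinger, R. Safavi, S. Vadhan. Concurrent composition for differentially private continual mechanisms. arXiv:2411.03299.
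- [JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [RK26] L. Richter, M. J. Kusner. Plausible deniability guarantees for whistleblowers. arXiv:2607.13928.

---

## Appendix A. Proof of Theorem 2

**Step 1: One selection.** Raise $y_{c^*}$ by one, and use primes for the new quantities. Then $\theta'\ge\theta$, so $p'_c\le p_c$ for all $c\ne c^*$. Hence $d_{\rm TV}(p,p')=p'_{c^*}-p_{c^*}$. Since
$$p_c+\gamma_t=\gamma_t\max\{1,e^{\eta(y_c-\theta)}\},$$
we have $p_{c^*}+\gamma_t\ge e^{-\eta}(p'_{c^*}+\gamma_t)$. Therefore
$$d_{\rm TV}(p,p')\le\eta\,(p'_{c^*}+\gamma_t).\tag{2}$$

**Step 2: The open run.** Give the adversary the same coins in both worlds, and run the mechanism identically until the challenge. Let $c^*$ be the challenged target, and use primes for the world with the extra report. From then on, couple each selection maximally and share the noise of all other targets.

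Let $E_t$ be the event that, just before selection $t$, the challenge has been issued, the transcripts agree, and $c^*$ has not been audited since the challenge. On $E_t$ the scores differ by one at $c^*$ and agree elsewhere. The events $E_t\cap\{a'_t=c^*\}$ are disjoint. By (2), the probability that the transcripts separate in this stage is at most
$$\eta\sum_t\Pr[E_t,\ a_t'=c^*]+\eta\sum_t\gamma_t\le2\eta=\delta/2.$$

**Step 3: The closed run.** Suppose both worlds audit $c^*$ together, closing its run $j$. If $m=1$, their states now agree.

Otherwise exactly $h$ blocks of $c^*$ contain $j$. Their totals differ by one between the worlds, and none of their noise variables has been used. Let $g$ be the square root of the noise density. It is absolutely continuous on $\mathbb R$ with $\|g'\|_2^2=\pi^2/(4b^2)$, so
$$\rho:=\int g(z)g(z-1)\,dz=1-\tfrac12\|g-g(\cdot-1)\|_2^2\ge1-\frac{\pi^2}{8b^2}.$$
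By the Hellinger bound, the vector of $h$ noise variables and its shift by $(1,\dots,1)$ are within distance
$$\sqrt{1-\rho^{2h}}\le\sqrt{2h(1-\rho)}\le\frac{\pi\sqrt h}{2b}=\frac\delta2.$$
We can therefore couple the noise so that the stored values agree, except with probability $\delta/2$. Sharing all remaining randomness makes the transcripts agree forever. The total failure probability is at most $\delta$.

**Step 4: Accuracy.** The active closed runs form an interval of fewer than $2^h$ indices. Its maximal blocks partition it, with at most two of each length. Thus $|y_c-n_{t,c}|\le2hb$, and
$$d_t\le y_{\max}-y_{a_t}+4hb,\qquad 4hb=4\pi h^{3/2}/\delta.$$
Any selected target has $y_{a_t}>\theta$. Also $p_{\max}\le1$ gives
$$\eta(y_{\max}-\theta)\le\ln(1+1/\gamma_t)\le\ln\big((t+1)^2\big).$$
Finally, $(e^{x-u}-1)_+\le e^{-u}(e^x-1)$ for $x,u\ge0$, so $p_c\le e^{-\eta(y_{\max}-y_c)}$. The targets with $y_{\max}-y_c>\eta^{-1}\ln(C/\beta)$ therefore have total probability at most $\beta$. ∎

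## Appendix B. Proof of Proposition 3

**Accuracy.** The stored values telescope, so $y_c-n_{t,c}$ is a sum of at most $G$ Gaussian variables. Which variables appear depends only on $t$ and $c$. Under any reporter, the sum is therefore a centered Gaussian of variance at most $G^2/\delta^2$. With probability at least $1-\beta/2$, all $C$ errors have absolute value at most $G\delta^{-1}\sqrt{2\ln(4C/\beta)}$. The random audit accounts for the other $\beta/2$.

**Privacy.** Append all stored values to the view. Given the preceding view, the next stored value is Gaussian in both worlds, with means that differ by at most one. The audits have the same conditional law in both worlds.

Let $[t^*,t^\dagger]$ be the period in which the extra report is active. The means can differ only for the challenged target, and only for an interval $(s,t]$ that contains $t^*$, contains $t^\dagger+1$, or has $s\in[t^*,t^\dagger]$ with $H\mid s$.

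Each step audits the challenged target with conditional probability at least $\beta/(2C)$. The active period thus has expected length at most $2mC/\beta\le H$, and it contains at most two multiples of $H$ in expectation. So at most $4G$ means differ in expectation. By the chain rule, the Kullback–Leibler divergence between the views is at most $4G\cdot\delta^2/(2G)=2\delta^2$. Pinsker's inequality gives distance at most $\delta$. ∎

## Appendix C. Proof of Theorem 4

Put $I=\lceil(2D+2)/k\rceil$ and $T_0=6^I$. By (1), $I=O(\delta D)$. It suffices to derive a contradiction from $T_0\le\min\{T,1/(100\beta)\}$.

A *history* is a finite sequence of report vectors and audits that the mechanism can produce with positive probability. Given a history, the mechanism's future behavior does not depend on which reporter produced it.

**Step 1: Weak histories are rarely reached.** Call a history *weak* if at least one of the following holds.

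- Some continuation with a challenge gives views at conditional distance more than $10\delta$.
- Some continuation without a challenge causes a further mistake by step $T_0$ with conditional probability more than $0.1$.

Take any deterministic reporter, and let it switch to the relevant continuation at the first history of the first kind. That history is determined by the view, so the overall distance is the expectation of the conditional distances. Hence such a history is reached with probability at most $0.1$.

Similarly, the second kind is reached with probability at most $10\beta T_0\le0.1$. So every deterministic reporter reaches a weak history with probability at most $0.2$.

**Step 2: Plans.** A *plan with lead $x$* at a history is a fixed sequence of further report vectors with the following property. As long as only target 2 is audited,
$$n_{t,1}-n_{t,2}=x\qquad\text{and}\qquad n_{t,2}-n_{t,c}>D\ \text{ for all }c\ge3.$$
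Plans exist for every integer $x$ and every length, since new reports can create any differences between counts. A plan *succeeds* if all its audits go to target 2.

For $0\le i\le I$, call a history *$i$-good* if it has a plan of length $3^{I-i}$ and lead $-D-1+ik$ that ends by step $T_0$ and succeeds with probability at least $0.9$.

At lead $-D-1$, the first audit of another target is a mistake. So a history with at least $3^I$ steps left is weak or $0$-good. At lead at least $D+1$, auditing target 2 is a mistake. So every $I$-good history is weak.

**Step 3: Raising the lead.** Consider a history that is $i$-good and not weak. Add $k$ reports about target 1 to the first vector of its plan. The new plan has lead $-D-1+(i+1)k$. Adding the reports one at a time shows that it succeeds with probability at least $0.9-10k\delta\ge0.8$.

Split the new plan into thirds. Since $0.9^3<0.8$, some third succeeds with probability at least $0.9$ given that the earlier ones do. Playing the earlier thirds therefore reaches an $(i+1)$-good history with probability at least $0.8$. The new time window lies inside the old one.

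**Step 4: Retrying.** By induction, from any history with at least $3^I$ steps left, a deterministic reporter can reach a weak history within $3^I$ steps with probability at least $0.8^I$. There is time for $2^I$ such attempts. All of them fail with probability at most $\exp(-1.6^I)<0.21$. This contradicts Step 1. ∎

## Appendix D. Proof of Theorem 5

For an integer $I\ge70$, set
$$\lambda=e^{12}-1,\qquad N=\lceil10^4(2\lambda)^{2I}\rceil,\qquad T_0=100\cdot4^IN.$$
We show that $\min\{T,C\}\ge10^4T_0$ implies $D\ge0.03\,Ik$. Since $\ln T_0=O(I)$, this proves the theorem when $\min\{T,C\}$ is large. The remaining cases follow from (1).

**Step 1: The reporter.** Halve $(0,T_0]$ recursively $I$ times to form a binary tree of time intervals. For a node $J$, let $P(J)$ be the set of midpoints of those ancestors whose right child contains $J$. A *label* is a subset of some $P(J)$. There are at most $\sum_{\text{leaves }J}2^{|P(J)|}=3^I$ labels.

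Independently for each target, assign each possible label with probability $N/C$, and no label otherwise. A target is unlabelled with probability at least $1/2$.

If $c$ has label $\omega$ and was not audited before step $t$, its *level* is $x_{t,c}=|\{\mu\in\omega:\mu<t\}|$. In all other cases $x_{t,c}=0$. The reporter files reports so that
$$n_{t,c}=k(It+x_{t,c}).$$
This is possible for every $m$: the right side is nondecreasing in $t$, and expired reports can be replaced.

Let $s_\omega(t)$ be the number of targets with label $\omega$ that are unaudited through step $t$, divided by $N$. For a node $J$ with last step $\tau$, define
$$F(J)=\sum_{\omega\subseteq P(J)}\lambda^{|\omega|}s_\omega(\tau).$$
If $J$ is internal with midpoint $\mu$, write $\omega^+=\omega\cup\{\mu\}$. With all sums over $\omega\subseteq P(J)$, put
$$A=\sum\lambda^{|\omega|}s_\omega(\mu),\quad A^+=\sum\lambda^{|\omega|}s_{\omega^+}(\mu),\quad B=\sum\lambda^{|\omega|}s_\omega(\tau),\quad B^+=\sum\lambda^{|\omega|}s_{\omega^+}(\tau).$$
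Then $F(J)=B$, $F(J_{\rm left})=A$ and $F(J_{\rm right})=B+\lambda B^+$. Define $u_J=B/(A+A^+)$ and $v_J=B^+/(A+A^+)$, with $0/0=0$. Both lie in $[0,1]$.

**Step 2: Privacy.** We claim that
$$\mathbb E[u_J-v_J]\le k\delta/2\le1/200.\tag{3}$$

Reveal the transcript through step $\mu$ and all labels, but without distinguishing $\omega$ from $\omega^+$ for $\omega\subseteq P(J)$. The reports through step $\mu$ do not depend on these distinctions. Let $U$ be the set of unaudited targets whose label lies in such a pair $\{\omega_c,\omega_c^+\}$. The indicators $\xi_c$ of having label $\omega_c^+$ are conditionally independent fair bits.

If $U$ is nonempty, the weights $q_c=\lambda^{|\omega_c|}/(N(A+A^+))$ are determined by the revealed information and sum to one over $U$. Moreover,
$$u_J-v_J=\sum_{c\in U}q_c(1-2\xi_c)\,\mathbb 1[c\text{ is unaudited through }\tau].$$

An adversary runs the reporter through step $\mu$, draws $c^*\sim q$, and samples all undisclosed distinctions except $\xi_{c^*}$. At step $\mu+1$ it challenges with $k$ extra reports about $c^*$. It continues as though $\xi_{c^*}=0$, and outputs 1 if $c^*$ is unaudited through $\tau$. If $U$ is empty, it outputs 0.

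Up to the first audit of $c^*$, worlds 0 and 1 reproduce the original process with $\xi_{c^*}=0$ and $\xi_{c^*}=1$. The probabilities of output 1 thus differ by $2\,\mathbb E[u_J-v_J]$. Group privacy gives (3).

**Step 3: A typical event.** We bound three failure probabilities.

- By Chebyshev's inequality, some $s_\omega(0)$ lies outside $[3/4,2]$ with probability at most $16\cdot3^I/N\le10^{-3}$.
- The reporter treats label $\emptyset$ and no label identically. Given the transcript and the union of these two classes, each member has label $\emptyset$ with probability at most $2N/C$. At most $T_0$ targets are audited. By Markov's inequality, $s_\emptyset(0)-s_\emptyset(T_0)>1/4$ with probability at most $8T_0/C\le10^{-3}$.
- For each internal node, the fair bits of Step 2 give $\mathbb E(A^+-A)^2\le\lambda^{2I}\,\mathbb E|U|/N^2\le2^I\lambda^{2I}/N$. So some internal node has $A^+>A+1/2$ with probability at most $4(2\lambda)^{2I}/N\le10^{-3}$.

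Let $\mathcal G$ be the event that none of these failures occurs, so $\Pr[\mathcal G]\ge0.99$. On $\mathcal G$, every $F(J)$ is at least $s_\emptyset(T_0)\ge1/2$, and hence $A^+\le2A$ at every internal node.

**Step 4: The potential grows.** On $\mathcal G$ we have $A/B\ge1/(3u_J)$ and $B^+/B\ge v_J$. Concavity gives $\ln(1+\lambda v_J)\ge12v_J$, and also $\ln(12u_J)\le12u_J-1$. Therefore
$$\ln F(J_{\rm left})+\ln F(J_{\rm right})-2\ln F(J)=\ln\frac AB+\ln\Big(1+\lambda\frac{B^+}B\Big)\ge1+\ln4-12(u_J-v_J).$$

Put $R=\sum_{J\text{ internal}}2^{-\operatorname{depth}(J)}(u_J-v_J)$. Then $|R|\le I$, and $\mathbb ER\le I/200$ by (3). Let $J^*$ be an independent uniform leaf. Summing down the tree, on $\mathcal G$,
$$\mathbb E_{J^*}\ln F(J^*)\ge-\ln2+\tfrac I2(1+\ln4)-6R.$$

Let $X$ be the largest size of a label $\omega\subseteq P(J^*)$ held by a target that is unaudited through the end of $J^*$, or $0$ if there is none. On $\mathcal G$ we have $F(J^*)\le2\cdot2^{|P(J^*)|}e^{12X}$. Since $\mathbb E_{J^*}|P(J^*)|=I/2$, on $\mathcal G$,
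$$12\,\mathbb E_{J^*}X\ge\tfrac I2(1+\ln2)-\ln4-6R.$$
Off $\mathcal G$, the left side is nonnegative and the right side is at most $7I$. Taking expectations,
$$12\,\mathbb EX\ge0.84I-1.4-0.03I-0.07I\ge0.72I.$$
As $X\le I$, it follows that $\Pr[X>0.03I]\ge0.03$.

**Step 5: The deficit.** Choose $t$ uniformly in $J^*$. It is uniform in $[T_0]$ and independent of the execution. Some target has level at least $X$ at step $t$.

An audited target has positive level only if it is labelled and this is its first audit. So $\Pr[x_{t,a_t}>0]\le3^IN/T_0\le0.01$. Hence $\Pr[d_t>0.03Ik]\ge0.02>\beta$, which forces $D\ge0.03Ik$. ∎

## Appendix E. Proof of Theorem 6

We first prove a lemma about noise that hides a step. Let $\mathbf 1_{\ge j}$ be the indicator vector of the coordinates $j,j+1,\dots$.

**Lemma 8.** Let $N=4^h$, $0<\Lambda\le h$ and $\alpha\ge1$. Let $Z\in\mathbb R^N$ and $S\subseteq[N]$ be jointly random. Call $j\in S$ an *outlier* if $|Z_j|>\alpha$. Suppose that

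1. $d_{\rm TV}\big((Z,S),(Z+\mathbf 1_{\ge j},S)\big)\le1/2$ for every $j\in[N]$;
2. $\mathbb E\,|[N]\setminus S|\le10^{-3}N$;
3. the expected number of outliers is at most $10^{-3}e^{-\Lambda}N$.

Then $\alpha\ge10^{-9}h\sqrt\Lambda$.

*Proof.* Suppose not. Then $h>10^6$. Put $\lambda=\sqrt\Lambda/h$ and $M=\sqrt h/100$, so that $M\ge1$, $\lambda M\le1$ and $4\lambda\alpha\le\Lambda$.

Form the four-ary tree of intervals of $[N]$, and write $v_1,\dots,v_4$ for the children of $v$ in order. Let $\chi$ clip to $[-2\alpha,2\alpha]$. Define
$$\phi_v(z)=\frac1\lambda\ln\Big(\frac1{|S\cap v|}\sum_{j\in S\cap v}e^{\lambda\chi(z_j)}\Big),\qquad\Delta_v(z)=\phi_{v_3}(z)-\phi_{v_1}(z),$$
with $\phi_v=0$ if $S\cap v$ is empty. Call an internal node $v$

- *dense* if $|S\cap v_1|$ and $|S\cap v_3|$ are both at least $|v|/8$;
- *clean* if it contains at most $e^{-\Lambda}|v|/32$ outliers;
- *flat* if $|\Delta_v(Z)|\le M$;
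- *good* if it is dense, clean and flat.

**Step 1: Most nodes are good.** Choose an internal node independently, giving $v$ probability $|v|/(Nh)$. By Markov's inequality, it fails to be dense with probability at most $0.008$, and fails to be clean with probability at most $0.032$.

For flatness, consider
$$g_v=|S\cap v|\,\phi_v(Z)-\sum_{i=1}^4|S\cap v_i|\,\phi_{v_i}(Z).$$
Jensen's inequality gives $g_v\ge0$, and telescoping gives $\sum_vg_v\le4\alpha N$.

If $v$ is dense, take weight $|v|/8$ from each of $v_1$ and $v_3$. Replace it by weight $|v|/4$ at the value
$$\tfrac12(\phi_{v_1}+\phi_{v_3})+\lambda^{-1}\ln\cosh(\lambda\Delta_v/2).$$
This preserves the exponential mean, so Jensen's inequality now gives $g_v\ge\frac{|v|}{4\lambda}\ln\cosh(\lambda\Delta_v/2)$.

Since $\ln\cosh x\ge x^2/4$ on $[0,1]$, a dense node that is not flat has $g_v\ge|v|\lambda M^2/64$. Such nodes have total probability at most $256\alpha/(h\lambda M^2)\le0.01$. The random node is therefore good with probability at least $0.95$.

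**Step 2: Good nodes detect a shift.** Adding one to all coordinates in $v_3$ raises $\phi_{v_3}$ by an amount in $[0,1]$. Suppose $v$ is good, and weight each $j\in S\cap v_3$ in proportion to $e^{\lambda\chi(Z_j)}$. The outliers carry at most a fraction $e^{4\lambda\alpha}e^{-\Lambda}/4\le1/4$ of the weight. For all other $j$ we have $\chi(Z_j+1)=\chi(Z_j)+1$. By Jensen's inequality, $\phi_{v_3}$ rises by at least $3/4$.

**Step 3: The test.** Choose a leaf $j$ uniformly and independently. For $0\le i<h$, let $v^i$ be its ancestor at depth $i$, and let $q_i\in[4]$ index the child containing $j$. With $\psi$ clipping to $[-2M,2M]$, define
$$\Psi_j(z)=\sum_{i=0}^{h-1}\big(\mathbb 1[q_i=2]-\mathbb 1[q_i=4]\big)\,\psi(\Delta_{v^i}(z)).$$
Given $(Z,S)$, the terms of $\Psi_j(Z)$ are martingale differences. Hence $\mathbb E\,\Psi_j(Z)^2\le2hM^2$, and
$$\Pr\big[|\Psi_j(Z)|\ge3h/80\big]\le0.15.$$

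Now replace $Z$ by $Z+\mathbf 1_{\ge j}$. The terms with $q_i\ne2$ do not change. When $q_i=2$, the third child is shifted and the first is not. That term cannot decrease, and it increases by at least $3/4$ if $v^i$ is good.

By Chebyshev's inequality, at least $h/5$ depths have $q_i=2$, except with probability $75/h\le0.01$. By Step 1, the expected number of these depths at which $v^i$ is not good is at most $h/80$. That number exceeds $h/10$ with probability at most $1/8$. So the statistic increases by at least $3h/40$ with probability at least $0.86$, and
$$\Pr\big[\Psi_j(Z+\mathbf 1_{\ge j})\ge3h/80\big]\ge0.86-0.15=0.71.$$
Since $0.71-0.15>1/2$, hypothesis 1 fails for some $j$. ∎

*Proof of Theorem 6.* Let $h=\lfloor\frac13\log_4m\rfloor$. If $h<8$, the claim follows from (1). Otherwise put
$$N=4^h,\qquad Q=\min\{\lfloor C/2\rfloor,N\},\qquad\kappa=\lceil D/k\rceil,\qquad\alpha=2\kappa+1.$$
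By (1), $\alpha=O(\delta D)$. We use $N$ phases of $N^2$ steps each. Since $N^3\le m\le T$, these fit within the horizon and all reports stay active throughout.

**Step 1: Tracking running sums.** Draw $x_{j,c}$ independently and uniformly from $\{0,1,2\}$, for $j\in[N]$ and $c\in[Q]$. Let $s_{j,c}=\sum_{i\le j}x_{i,c}$. Assign two targets $c^+$ and $c^-$ to each $c$. The remaining targets receive no reports.

The reporter keeps an estimate $y_t\in\mathbb Z^Q$, starting from $y_1=0$. At step $t$ of phase $j$ it arranges that
$$n_{t,c^\pm}=k\big(3t+\kappa+1\pm(s_{j,c}-y_{t,c})\big).$$
An audit of $c^\pm$ changes coordinate $c$ of the estimate by $\pm1$. Other audits leave the estimate unchanged. The difference $s_{j,c}-y_{t,c}$ moves by at most three per step, so the required report counts are nonnegative.

For a given transcript, changing $x_{j,c}$ by one changes only the first report vector of phase $j$, by $2k$ in $\ell_1$ norm. By group privacy, it changes the law of the transcript by at most $2k\delta\le0.02$.

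**Step 2: The estimates are usually accurate.** Call a step *far* if $\|s_j-y_t\|_\infty>\alpha$. Consider the potential
$$\sum_c\big(|s_{j,c}-y_{t,c}|-\kappa-1\big)_+.$$
It is zero before the first phase. It rises by at most $2Q$ at the start of each phase, and by at most one at each mistake.

At a step that is not a mistake, the audit goes to some $c^\pm$ with
$$\pm(s_{j,c}-y_{t,c})\ge\|s_j-y_t\|_\infty-\kappa.$$
The right side is at least $-\kappa$, so the potential does not rise. At a far step it is at least $\kappa+2$, so the potential falls by one. The number of far steps is therefore at most $2QN$ plus twice the number of mistakes. Their expected fraction is at most
$$\beta':=2/N+2\beta\le2.4\cdot10^{-4}.$$

**Step 3: Isolating one coordinate.** Let $\hat s_j$ be the estimate at an independent uniform step of phase $j$. Call the phase far if that step is far. At most $\beta'N$ phases are far in expectation.

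Let $S_c$ be the set of phases in which all coordinates other than $c$ have error at most $\alpha$. The sets $\{j\in S_c:|\hat s_{j,c}-s_{j,c}|>\alpha\}$ are disjoint sets of far phases. Fix a coordinate $c$ for which this set has expected size at most $\beta'N/Q$. Put
$$Z_j=\hat s_{j,c}-s_{j,c},\qquad S=S_c,\qquad\Lambda=\min\Big\{h,\ \ln\frac Q{1000\beta'}\Big\}\ge1.$$
Every phase outside $S$ is far, so hypothesis 2 of Lemma 8 holds. Hypothesis 3 holds by the choice of $c$ and $\Lambda$.

For hypothesis 1, let $x'$ be obtained from $x$ by raising $x_{j,c}\in\{0,1\}$ by one. Both $(Z,S)$ under $x$ and $(Z+\mathbf 1_{\ge j},S)$ under $x'$ are the same function of $\hat s$. By Step 1, their laws are within $0.02$. These pairs cover two thirds of each mixture, so the overall distance is at most $1/3+0.02<1/2$.

**Step 4: Conclusion.** If $\beta\le1/N$, then $\beta'\le4/N$. Otherwise $\beta'\le4\beta$, and $Q\ge\min\{C/3,N\}$. In both cases $Q/\beta'\ge\min\{N,C/\beta\}/12$.

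Hence $\Lambda\ge\min\{h,\ln(C/\beta)\}-10$. Since also $\Lambda\ge1$, we get $11\Lambda\ge\min\{h,\ln(C/\beta)\}$. Lemma 8 now gives
$$\alpha=\Omega\big(h\sqrt{\min\{h,\ln(C/\beta)\}}\big).$$
As $h=\Theta(\ln m)$ and $\alpha=O(\delta D)$, the theorem follows. ∎
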